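# A Ratio-Test Proof of the Near-Equivalence of Network Flow Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Zadeh showed that, when arc costs are non-negative and the starting flow is zero, four methods make the same flow augmentations up to ties:

- Simplex (Big-M start, most negative rule),
- Dual Simplex (slack start, most negative rule),
- Lemke's algorithm (artificial variable in the one violated constraint),
- Out-of-Kilter (zero node numbers at the start).

Each begins with Dijkstra's algorithm and then augments along shortest paths. We give a short proof that includes degenerate problems. It rests on one fact: in a tableau whose coefficients are 0, 1 and −1, choosing the most negative entry is a ratio test. Applied to the cost row this handles Simplex, and applied to the right-hand side it handles Dual Simplex.

## INTRODUCTION

Zadeh's proof [11] follows the basis tree of the simplex method. It maintains two families of distance inequalities, one for the part of the tree attached to the source and one for the part attached to the sink. These are restored after each pivot using the Edmonds–Karp monotonicity of distances [4]. A further argument covers the nodes that still hang from artificial arcs. Dual bases are then constructed, shown to be independent by a cutset theorem of Bland, and matched with the primal bases.

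The proof below needs no distance inequalities, no cases for the leaving arc and no description of dual bases. It has three steps:

1. Give all the artificial arcs one price $\mu$. At $\mu=0$ the starting basis is optimal.
2. Raise $\mu$, pivoting to stay optimal. One ratio test picks the entering variable and another picks the leaving variable.
3. Observe that Lemke's algorithm performs both tests. Simplex replaces the first by the most negative rule, and Dual Simplex replaces the second. In a network, neither replacement changes the choice.

The augmenting paths are then shortest because every basis is optimal at some price.

Step 2 is the parametric method of Gass and Saaty [6], which Kelley [7] showed equivalent to the primal-dual method. Ahuja, Magnanti and Orlin [1, Chapter 11] and Brunsch et al. [2, Section 6] relate parametric pivoting to successive shortest paths. The former also treat the connection between Simplex and Dijkstra. That Lemke's algorithm acts parametrically on linear programs was noted by Dantzig (see [11]) and worked out by Lustig [9].

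Several ideas come from [11] itself: Dual Simplex overloads the current path, Lemke's algorithm alternates primal and dual pivots, and $M$ may be raised gradually from zero. Zadeh obtains the last of these as a corollary of his tree argument. Our contribution is to prove it first, from Lemma 1, and to let that lemma and its use on the right-hand side replace the tree and cutset arguments. We recover his Theorems 1, 3 and 4 and his Corollary 1. His remarks on empirical speed are not treated.

The problem is to send $v>0$ units from $s$ to $t$ at minimum cost $d\cdot f$ in a network with node set $N$. Arc $a$ has cost $d_a\ge 0$ and capacity $c_a>0$; arcs of zero capacity are deleted. We write $F(N,i)$ and $F(i,N)$ for the flow into and out of node $i$, and fix $M>\sum_a d_a$.

A *residual arc* is an unsaturated arc used forwards, at cost $d_a$, or an arc with positive flow used backwards, at cost $-d_a$. An *augmenting path* is an $s$–$t$ path of residual arcs. A *shortest augmentation* sends along a cheapest augmenting path as much flow as the capacities and the remaining demand permit.

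## Bases and Cycles

For each node $i\ne s$, add an uncapacitated artificial arc $(s,i)$ with flow $n_i$. The original arcs are called *real*. The constraints become

$$
\begin{aligned}
F(N,i)-F(i,N)+n_i&=0 \qquad (i\ne s,t),\\
F(N,t)-F(t,N)+n_t&=v,\\
f_a+u_a&=c_a,\\
x=(f,u,n)&\ge 0 .
\end{aligned}
\tag{1}
$$

Let $z=\sum_{i\ne s}n_i$. Big-M Simplex minimizes $d\cdot f+Mz$, starting from the basis $B_0$ formed by all the $u_a$ and $n_i$.

We use the textbook description of network bases [1], [3]. The real arcs with both $f_a$ and $u_a$ basic, together with the basic artificial arcs, form a spanning tree. Raising a non-basic variable by one sends one unit around the cycle that its arc closes in this tree.

The tableau of a basis $B$ is

$$
x_B=\beta-\sum_j\alpha_jx_j,\qquad
z=\zeta-\sum_j h_jx_j,\qquad
d\cdot f=\text{const}+\sum_j\gamma_jx_j ,
\tag{2}
$$

where the sums run over the non-basic variables and each $\alpha_j$ is a column.

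**Observation 1:** Every $h_j$ and every entry of $\alpha_j$ is $0$, $1$ or $-1$. If $h_j=1$, the cycle of $x_j$ consists of a path $P_j$ of real arcs from $s$ to some node $k$, followed by the artificial arc $(s,k)$ backwards. In that case $\gamma_j$ is the cost of $P_j$, so $\gamma_j<M$.

Indeed, a cycle uses each arc at most once and visits $s$ at most once. It therefore uses at most one artificial arc forwards and at most one backwards.

## Cheapest Pivots

Let $p\ge0$, and consider the vector $p-\theta q$ as $\theta$ rises from zero. The *blocking* entries are those selected by the ratio test: they have $q_j>0$ and, subject to this, the least $p_j/q_j$.

**Lemma 1:** Suppose all entries of $q$ are $0$, $1$ or $-1$. Then the blocking entries are those with $q_j=1$ and least $p_j$. If $\theta\ge 0$ and $p-\theta q$ has a negative entry, its most negative entries are exactly the blocking ones.

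**Proof:** Only an entry with $q_j=1$ can block or become negative. Its ratio is $p_j$ and its value is $p_j-\theta$. ⊠

**Definition:** A *cheapest pivot* at a feasible basis $B$ enters a variable $e$ having the least $\gamma_e$ among those with $h_e=1$. It removes a blocking variable $\ell$ of $\beta-\theta\alpha_e$; one exists by Observation 1. A *run* is a sequence of cheapest pivots from $B_0$, with ties broken in any way. It ends when $\zeta=0$ or when no $h_j$ equals $1$.

At *price* $\mu$, the objective $d\cdot f+\mu z$ has modified (reduced) costs $\gamma-\mu h$. Call a feasible basis *$\mu$-optimal* if these are non-negative. Its solution then minimizes $d\cdot f+\mu z$ over (1).

**Lemma 2:** Let $B$ be $\mu$-optimal. As the price rises from $\mu$, the blocking modified costs belong exactly to the variables $e$ that a cheapest pivot may enter. Both $B$ and the basis produced by such a pivot are $\gamma_e$-optimal.

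**Proof:** Apply Lemma 1 with $p=\gamma-\mu h$ and $q=h$. The blocking entries have $h_e=1$ and least $\gamma_e$, and they reach zero at price $\gamma_e$. At that price all modified costs are still non-negative. Entering a variable of modified cost zero changes none of them. ⊠

Since $d\ge0$, the basis $B_0$ is $0$-optimal. Hence every basis of a run is optimal at its *current price*, defined as $0$ for $B_0$ and otherwise as the value $\gamma_e$ of the preceding pivot. By Observation 1, the current price is less than $M$.

## The Big-M Start

**Theorem 1:**

(a) While $\zeta>0$, the pivots open to Big-M Simplex under the most negative rule are exactly the cheapest pivots.

(b) A run begins by executing Dijkstra's algorithm from $s$, until $t$ is selected or no further node can be reached. At that moment the nodes nearer than $t$ lie in a shortest path tree, and the nodes farther than $t$ still hang from their artificial arcs.

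(c) Throughout a run, $f$ is a minimum cost $s$–$t$ flow of value $v-\zeta$. Each non-degenerate pivot is a shortest augmentation and lowers $n_t$ by the amount sent.

(d) If a run ends with $\zeta=0$, then $f$ is optimal and further simplex pivots do not change it. If it ends with $\zeta>0$, there is no flow of value $v$.

**Proof:** (a) Take a basis of a run, with current price $\mu$. Its Big-M modified costs are

$$\gamma-Mh=(\gamma-\mu h)-(M-\mu)h,\qquad\text{where }\gamma-\mu h\ge0 .$$

Those with $h_j\le 0$ are non-negative, and those with $h_j=1$ are negative because $\gamma_j<M$. By Lemma 1, the most negative are those with $h_j=1$ and least $\gamma_j$. The rule for the leaving variable is the same in both methods.

(b) Suppose that $f=0$ and that the tree consists of real arcs directed away from $s$, spanning a set $S\not\ni t$, together with artificial arcs to all other nodes. This holds initially with $S=\{s\}$. The variables with $h_j=1$ are the flows on real arcs $(i,k)$ leaving $S$, and $\gamma_j$ is the tree distance to $i$ plus $d_{ik}$. Minimizing this quantity is Dijkstra's selection step.

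If $k\neq t$, the variables that fall are $n_k$, which is zero, and the slacks along the path, which are positive. So $n_k$ leaves, and the supposition holds with $k$ added to $S$. The last sentence of (b) follows because Dijkstra's algorithm selects nodes in order of distance.

(c) By Observation 1, a cheapest pivot never raises an artificial flow. Thus $n_i=0$ for $i\ne t$, $n_t=\zeta$, and $f$ is an $s$–$t$ flow of value $v-\zeta$. It is cheapest for this value because the solution minimizes $d\cdot f+\mu z$.

In a non-degenerate pivot, $P_e$ must end at $t$, since no other artificial flow can fall. The amount sent is the minimum of $\zeta$ and the residual capacities along $P_e$. By Lemma 2, the solution before the pivot minimizes $d\cdot f+\gamma_ez$. If some augmenting path cost less than $\gamma_e$, moving a little flow onto it from the artificial arc $(s,t)$ would lower that objective. So $P_e$, which costs $\gamma_e$, is shortest.

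(d) If $\zeta=0$, then $f$ is optimal by (c). A solution with $z=0$ that minimizes $d\cdot f+\mu z$ also minimizes $d\cdot f+Mz$, so any further pivots are degenerate. If $\zeta>0$ and $h\le0$, then (2) gives $z\ge\zeta>0$ on all of (1). ⊠

**Comment:** By Lemma 2 and part (a), fixing the price at $M$ and raising it from zero give the same pivots. This is Corollary 1 of [11]. Part (a) also shows that the lexicographic rule for $\ell$ [3] makes a run finite. Our pivot-by-pivot comparisons hold with or without that rule.

## Dual Simplex and Lemke's Algorithm

As in [11], where the device is credited to Stone, these two methods are applied with conservation written as inequalities. The $n_i$ now serve as slacks, and the source has its own row $F(N,s)-F(s,N)+n_s=-v$. Adding the other node rows turns this into $n_s+z=0$. The problem is therefore

$$
\text{minimize } d\cdot f\quad\text{subject to (1)},\qquad n_s+z=0,\qquad n_s\ge0 .
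\tag{3}
$$

We describe a dual solution of (3) by its modified costs, and write $B+e$ for $B\cup\{e\}$. The slack basis $B_0+n_s$ is dual feasible, and its only negative variable is $n_s=-v$.

**Lemma 3:** Let $B$ be a basis of a run, and let $w$ be the variable that has just left, with $w=n_s$ at the start. In (3), raise the modified cost of $w$ from zero while holding those of $B$ at zero. Then the blocking modified costs belong exactly to the variables that a cheapest pivot at $B$ may enter.

**Proof:** Problem (3) has one equation more than (1). So the dual solutions vanishing on $B$ are obtained by adding a multiple $\mu(n_s+z)$ to the cost row of (2). They give $n_s$ the modified cost $\mu$, and $x_j$ the modified cost $\gamma_j-\mu h_j$.

Let $\mu_0$ be the current price. The modified cost of $w$ is $\mu-\mu_0$. This is clear for $w=n_s$. Otherwise, re-entering $w$ would reverse the last cycle, so $h_w=-1$ and $\gamma_w=-\mu_0$. We are therefore raising the price from $\mu_0$, and Lemma 2 applies. ⊠

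**Theorem 2:** Start Dual Simplex on (3) from the slack basis, always removing a most negative variable. After removing $n_s$, it has exactly the same choices $e_1,\ell_1,e_2,\ell_2,\dots$ as a run $B_0,B_1,\dots$, and it stops with the same flow or the same finding of infeasibility. Its bases are $B_0+e_1,\ B_1+e_2,\dots$. The solution at $B+e$ is obtained from that at $B$ by sending all the remaining $\zeta$ units around the cycle of $e$.

**Proof:** Suppose that the basis is $B+w$, with $B$ and $w$ as in Lemma 3 and $\zeta>0$, and that $w$ has been chosen to leave. This holds initially. By Lemma 3, the dual ratio test offers the same variables $e$ as the run. If there are none, both stop with infeasibility.

Otherwise the new basis is $B+e$. Here $n_s$ is non-basic, so $z=0$, and (2) gives

$$x_e=\zeta,\qquad x_B=\beta-\zeta\alpha_e .$$

If $x_B$ has a negative entry, Lemma 1 shows that its most negative entries are exactly the run's choices for $\ell$. The run then sends $\beta_\ell<\zeta$ units, and the supposition holds for its next basis with $w=\ell$.

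If $x_B\ge0$, Dual Simplex stops. The run sends at least $\zeta$ units, hence exactly $\zeta$ because $z\ge0$, and ends with the same flow. ⊠

Lemke's algorithm [8] works with the primal and dual equations of (3) together, the complement of each primal variable being its modified cost. It starts from the slacks of both systems. An artificial variable $z_0$ is placed in the violated row, which becomes $n_s+z=z_0$, and the opening pivot enters $z_0$ for $n_s$. Thereafter the complement of the variable that just left enters, and a ratio test decides what leaves. The algorithm stops when $z_0$ reaches zero or nothing blocks.

**Theorem 3:** After its opening pivot, Lemke's algorithm alternates dual and primal pivots. The dual pivots have exactly a run's choices for $e$, and the primal pivots produce that run's solutions. Hence Lemke's algorithm and Big-M Simplex can generate exactly the same sequences of primal solutions.

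**Proof:** The two systems share no variables, so a pivot in one leaves the other unchanged. Suppose that the primal basis is $B+z_0$, that $w$ has just left, and that the non-basic dual variables are the modified costs of $B+w$. This holds after the opening pivot.

The modified cost of $w$ now enters. By Lemma 3, the one that leaves belongs to any variable $e$ that the run may enter; if there is none, both stop. Next $x_e$ enters. Since $n_s=0$, we have $z_0=z$, and the primal tableau is (2). If $z$ reaches zero, both methods stop at the same flow. Otherwise a blocking variable $\ell$ of $\beta-\theta\alpha_e$ leaves, and the supposition holds again with $w=\ell$. ⊠

**Remark (the return arc):** Zadeh imposes the demand through a return arc $(t,s)$ with flow $g$ and a row $g+z_0-r=v$, where $r\ge0$. This gives the same pivots. Dual Simplex, which has no $z_0$, starts with $g$ basic in place of $r$. Lemke's algorithm opens with three forced pivots: $z_0$ replaces $r$, the modified cost $\lambda$ of $r$ replaces that of $g$, and $g$ replaces $n_s$.

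Substituting $g=v-z_0$ then yields our equations, except that the slack at $t$ is $n_t-z_0$. The extra basic variables $g$ and $\lambda=\mu$ never fall, so they never leave. In Lemke's algorithm, the slack $n_t-z_0=-\sum_{i\ne s,t}n_i$ never falls either, by Observation 1. Our $n_t$ blocks only when $z_0$ reaches zero, so this difference has no effect.

**Remark (other starts):** Deleting non-basic artificial arcs affects none of the proofs. The inductions in Theorems 1(a), 2 and 3 can also begin from any basis $B$ that is $\mu$-optimal with $0\le\mu<M$, together with the dual solution of $B+e$ for a cheapest $e$. This covers the start in [11] from a complete shortest path tree.

## An Example

Take the three-arc network of [11], with $v=2$. The real arcs $(s,1)$, $(1,t)$, $(s,t)$ have costs $3,1,5$ and capacities $1,2,3$. There is only one run.

| Entering | Price | Leaving | $\zeta$ afterwards | Effect |
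|---|---|---|---|---|
| $f_{s1}$ | 3 | $n_1$ | 2 | Dijkstra selects node 1 |
| $f_{1t}$ | 4 | $u_{s1}$ | 1 | one unit along $s,1,t$ |
| $f_{st}$ | 5 | $n_t$ | 0 | one unit along $s,t$ |

Simplex makes one pivot per row. Lemke's algorithm makes two, the first to reach the price and the second to move the flow. Dual Simplex exchanges $n_s$ for $f_{s1}$, and then exchanges the leaving variable of each row for the entering variable of the next.

## Comparison with Out-of-Kilter

Start Out-of-Kilter [5] with zero flow, zero node numbers $\pi$, and a return arc whose bounds both equal $v$. Since $d\ge0$, only the return arc is out of kilter, and the method takes its primal-dual form.

Call a residual arc $(i,k)$ of cost $d_{ik}$ *tight* if $\pi_i+d_{ik}-\pi_k=0$. Let $S$ be the set of nodes reachable from $s$ by tight arcs. If $t\in S$, the method augments along any tight $s$–$t$ path, as far as the capacities and the remaining demand permit. Otherwise it raises $\pi$ uniformly outside $S$ until a residual arc leaving $S$ becomes tight. If no residual arc leaves $S$, it reports infeasibility.

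In the next theorem, the flow associated with a Dual Simplex basis $B+e$ is that of $B$, and its augmentations are those of the corresponding run.

**Theorem 4 (Zadeh):** Let the arc costs be non-negative, and let Simplex, Dual Simplex, Lemke's algorithm and Out-of-Kilter have the starts and rules described above.

(a) Each method begins with Dijkstra's algorithm and changes its flow only by shortest augmentations.

(b) The three pivoting methods follow the same set of runs. With suitable tie-breaking, Out-of-Kilter makes the augmentations of any given run.

(c) If the shortest augmenting path is unique at each stage, all terminating executions of the four methods make the same sequence of augmentations.

**Proof:** For the pivoting methods, (a) and (b) follow from Theorems 1–3.

Out-of-Kilter maintains $\pi_i+d_{ik}-\pi_k\ge0$ on all residual arcs. A change of $\pi$ stops before any of these inequalities fails, and an augmentation creates only reversals of tight arcs. Summing along an augmenting path shows that it costs at least $\pi_t-\pi_s$, with equality exactly when all its arcs are tight. So whenever the method augments, the paths open to it are precisely the shortest ones. In particular, it may choose the path used by the given run.

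Before the first augmentation, the nodes already reached keep their numbers, with $\pi_s=0$, and all other nodes share one number. Each new node $k$ is therefore reached by an arc $(i,k)$ that minimizes $\pi_i+d_{ik}$ over the arcs leaving the reached set, and $\pi_k$ equals this minimum. This is Dijkstra's algorithm, which completes (a) and (b).

Finally, a shortest augmentation is determined by the current flow and its path. All four methods start from zero flow, so (c) follows from (a) by induction. ⊠
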